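# Location Equilibria Are Maximal Degree Populations in Contractive Graphon Mean Field Games with Quadratic Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study infinite horizon Graphon Mean Field Games (GMFGs) in which agents with a common initial law first choose a node and then track its mean field under a quadratic penalty. The mean best response is assumed to be a contraction that does not fix the origin. This covers the driftless linear quadratic Gaussian (LQG) model with nonzero initial mean, and its versions with convex costs and constraints. We prove that, on every graphon, the Nash value is negatively correlated with the degree unless the degree is constant across the population. It follows that no agent gains by choosing another node if and only if the population is carried by nodes of maximal degree. On continuous graphons, migration by imitation approaches the set of these equilibria, provided agents also explore the whole network at a small enough positive rate. In contrast, for the driftless LQG model we construct a smooth graphon on which agents descending the gradient of the Nash value circle forever.

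## 1. INTRODUCTION

Graphon Mean Field Games (Caines and Huang, 2021) describe large populations attached to the nodes of a dense network. The equilibrium cost, or Nash value, varies with the node, and a series of papers asks where an agent should prefer to be. Foguen-Tchuendom et al. (2021) introduced the nodes at which this value is stationary. Our starting point is Foguen Tchuendom, Gao and Caines (2022), cited below as FGC. That paper computes the Nash values of a driftless LQG model on finite rank graphons, and proposes conditions for the strict local minima of the cost to be the strict local maxima of the degree. The question is pursued for LQG systems in Foguen-Tchuendom et al. (2022, 2024) and for control affine systems in Caines et al. (2023). Gao (2022) treats the Nash value as a centrality.

To our knowledge, this literature keeps the distribution of agents over the nodes fixed. The cheapest node then need not have the largest degree (Remark 2). But agents who find a cheaper node will move to it, changing both the degrees and the costs. We show that once these moves are accounted for, minimal cost and maximal degree coincide on every graphon.

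For quadratic tracking, a common initial law, and Assumption (A1) below on the mean best response, the results are as follows.

- A covariance inequality shows that the Nash value is constant across the population only if the degree is (Theorem 1). No rank, spectral or smoothness condition is placed on the graphon.
- The equilibria of the location game are exactly the populations carried by nodes of maximal degree. They are therefore independent of the agents' dynamics and costs (Theorem 2).
- On continuous graphons, the edge density is a Lyapunov function for imitative migration with a small exploration rate (Theorem 3). On finite networks with self-weights below one, every such trajectory converges, and the asymptotically stable states of pure imitation are the strict local maximizers of the edge density (Theorem 4).

The location game need not be a potential game, and gradient migration can have an attracting periodic orbit (Proposition 7).

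Some related results come from other fields. Correlation inequalities between the degree and walk or spectral centralities appear in Higham (2019) and Hazra and Verbitskiy (2025). Theorem 1 instead concerns the value of a possibly nonlinear control problem. Helsley and Zenou (2014) study location choice before a static game on a given social network. Convergence of imitation and pairwise comparison dynamics is classical when payoffs derive from a potential (Losert and Akin, 1983; Sandholm, 2010; Cheung, 2014). The link between edge density and cliques is due to Motzkin and Straus (1965) and Bomze (1997).

We now describe the game. Let $\mathcal V$ be a compact metric space of nodes, such as $[0,1]$ or a finite set. A graphon is a symmetric Borel function $g:\mathcal V^2\to[0,1]$. Each of $N$ agents chooses a node $\alpha_i$ before its initial state is drawn. It then controls

$$dx^i_t=f(x^i_t,u^i_t)\,dt+\sigma(x^i_t,u^i_t)\,dw^i_t,\qquad x^i_t\in\mathbb R^n,$$

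where the initial states are i.i.d. and the Brownian motions are independent. Its cost, with $\rho>0$ and $\ell\ge0$, is

$$\mathbb E\int_0^\infty e^{-\rho t}\Big[\ell(x^i_t,u^i_t)+\Big|x^i_t-\frac1N\sum_{j=1}^N g(\alpha_i,\alpha_j)x^j_t\Big|^2\Big]dt .$$

All our results concern the infinite population form of this game, formulated in Section 2. There, the node choices are described by a *population*, that is, a probability measure $\mu$ on $\mathcal V$. The *degree* and the *edge density* are

$$\delta_\mu(\alpha)=\int g(\alpha,\beta)\,\mu(d\beta),\qquad E(\mu)=\int\delta_\mu\,d\mu .$$

We call $\mu$ *regular* if $\delta_\mu$ is $\mu$-a.e. constant. The Nash value at node $\alpha$ is denoted $J_\mu(\alpha)$, and its average is $\bar J(\mu)=\int J_\mu\,d\mu$.

**Definition 1 (Location Equilibrium).** A population $\mu$ is a location equilibrium if $J_\mu(\alpha)\ge\bar J(\mu)$ for all $\alpha\in\mathcal V$. Equivalently, almost every agent is at a node of minimal Nash value.

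## 2. THE GMFG PROBLEM (QUADRATIC TRACKING CASE)

### 2.1 Infinite Horizon GMFGs

Let $H=L^2([0,\infty),e^{-\rho t}dt;\mathbb R^n)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Fix a nonempty set $\mathbb A$ of admissible controls. For each $u\in\mathbb A$ we require that the state $x^u$ be well defined, that $\mathbb E\|x^u\|^2<\infty$, and that

$$C(u):=\mathbb E\int_0^\infty e^{-\rho t}\ell(x^u_t,u_t)\,dt<\infty .$$

Given $\mu$, the GMFG problem has three parts.

1. *(Mean Field Inputs)* Take a bounded Borel map $\alpha\mapsto z^\alpha\in H$.

2. *(Control Problems)* For $z=z^\alpha$, solve
$$V(z):=\inf_{u\in\mathbb A}\big\{C(u)+\mathbb E\|x^u-z\|^2\big\}.$$
Write $\Phi(z)\in H$ for the mean of the optimal state path.

3. *(Consistency Conditions)* Require, for every $\alpha\in\mathcal V$,
$$z^\alpha=\int g(\alpha,\beta)\,\Phi(z^\beta)\,\mu(d\beta).\tag{1}$$

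The Nash value is $J_\mu(\alpha)=V(z^\alpha)$. It is defined at unoccupied nodes too.

**Assumption (A1).** For every $z\in H$ an optimal control exists, and all optimal controls have the same mean path $\Phi(z)$. The map $\Phi$ is $\kappa$-Lipschitz for some $\kappa\in(0,1)$, and $\Phi(0)\neq0$.

This is a gain condition of the kind used by Huang et al. (2006). The requirement $\Phi(0)\ne0$ excludes only the case in which all mean fields vanish and the choice of node is irrelevant.

**Proposition 1.** Under (A1), $\Phi$ is the gradient of a convex function, and $V$ is continuously differentiable with $\nabla V(z)=2(z-\Phi(z))$. The remainder $R(z',z)=V(z')-V(z)-\langle\nabla V(z),z'-z\rangle$ satisfies

$$(1-\kappa)\|z'-z\|^2\le R(z',z)\le\|z'-z\|^2-\|\Phi(z')-\Phi(z)\|^2.\tag{2}$$

**Proof.** The function

$$U(z):=\tfrac12\big(\|z\|^2-V(z)\big)=\sup_{u\in\mathbb A}\big\{\langle\mathbb Ex^u,z\rangle-\tfrac12C(u)-\tfrac12\mathbb E\|x^u\|^2\big\}$$

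is convex, and $\Phi(z)$ is a subgradient at $z$. Hence $R_U(z',z):=U(z')-U(z)-\langle\Phi(z),z'-z\rangle$ lies between $0$ and $\langle\Phi(z')-\Phi(z),z'-z\rangle$. Thus $\nabla U=\Phi$, and integration along a segment gives $R_U(z',z)\le\frac\kappa2\|z'-z\|^2$.

For a lower bound we use the standard argument for the theorem of Baillon and Haddad (1977). With $y=\Phi(z')-\Phi(z)$,

$$0\le R_U(z'-y,z)=R_U(z',z)-\|y\|^2+R_U(z'-y,z')\le R_U(z',z)-\tfrac12\|y\|^2 .$$

Since $R=\|z'-z\|^2-2R_U$, we obtain (2). ∎

**Proposition 2.** Suppose that:

- $f(x,u)=Ax+Bu$ with $A-\frac\rho2I$ Hurwitz, and $\sigma$ is constant;
- $x_0$ is square integrable, with mean $m\ne0$;
- $\ell(x,u)=r|u|^2+\ell_0(x,u)$, where $r>0$ and $\ell_0$ is convex and lower semicontinuous with values in $[0,\infty]$;
- $\mathbb A$ consists of all progressively measurable controls with $C(u)<\infty$, and is nonempty.

Then (A1) holds. If $\ell_0$ is a quadratic form (the *LQG case*), then $\Phi(z)=\Phi(0)+Kz$, with $K$ self-adjoint and $0\le K\le\kappa$.

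**Proof.** Write $x^u=x^0+Su$. After multiplication by $e^{-\rho t/2}$, the operator $S$ is convolution with the integrable kernel $e^{(A-\rho I/2)t}B$. So $\|S\|^2\le rP$ for some $P>0$.

The functional $F_z(u)=C(u)+\mathbb E\|x^u-z\|^2$ is proper, lower semicontinuous and strongly convex on the square integrable controls. It has a unique minimizer $u$, and for every $u'$,

$$F_z(u')-F_z(u)\ge r\,\mathbb E\|u'-u\|^2+\mathbb E\|x^{u'}-x^u\|^2 .$$

Let $u'$ minimize $F_{z'}$, and add the corresponding inequality for $z'$. Jensen's inequality gives

$$\langle\Phi(z')-\Phi(z),z'-z\rangle\ge(1+1/P)\|\Phi(z')-\Phi(z)\|^2 .$$

Hence we may take $\kappa=P/(1+P)$. The path $\Phi(0)$ is continuous and starts at $m$, so it is nonzero. In the LQG case the minimizer is affine in $z$, and $K$ is the Hessian of $U$. ∎

The *driftless model* of FGC, with a common initial mean, is the scalar LQG case with $A=0$, $B=b\ne0$, $\ell_0=0$ and $m\neq0$. It satisfies (A1) for all $r,\rho>0$. Here $(Su)_t=b\int_0^tu_{t'}\,dt'$ and $K=S(r+S^*S)^{-1}S^*$. Since $S$ has dense range,

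$$\langle z,Kz\rangle>0\ \text{ for } z\ne0,\qquad Kz\ \text{ is continuous and vanishes at } t=0.\tag{3}$$

### 2.2 Nash Values

**Proposition 3.** Under (A1), equation (1) has a unique bounded Borel solution. The map $\mu\mapsto J_\mu$ is bounded and Lipschitz from total variation to the supremum norm. If $g$ is continuous, so is $J_\mu$.

**Proof.** The right side of (1) is a $\kappa$-contraction in the supremum norm. Its fixed point satisfies $\|z^\alpha\|,\|\Phi(z^\alpha)\|\le M:=\|\Phi(0)\|/(1-\kappa)$. The fixed points for $\mu$ and $\mu'$ differ by at most $M\|\mu-\mu'\|_{TV}/(1-\kappa)$, and $V$ is Lipschitz on bounded sets. Continuity in $\alpha$ follows from (1). ∎

For $\lambda\in[0,1]$, let $\bar x_\lambda$ be the unique solution of $\bar x=\Phi(\lambda\bar x)$. It is the equilibrium mean path on the constant graphon $\lambda$. The contraction property shows that $\bar x_\lambda$ is Lipschitz in $\lambda$ and that $\frac12\|\Phi(0)\|\le\|\bar x_\lambda\|\le M$. Proposition 1 gives

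$$\nabla V(\lambda\bar x_\lambda)=-2(1-\lambda)\bar x_\lambda.\tag{4}$$

Define

$$j_\lambda(d)=V(d\,\bar x_\lambda)\quad(0\le d\le1),\qquad c(\lambda)=j_\lambda(\lambda).$$

**Proposition 4.** Under (A1), $j_\lambda$ and $c$ are strictly decreasing on $[0,1]$, and

$$j_\lambda'(d)\le-2(1-\kappa)(1-d)\|\bar x_\lambda\|^2.\tag{5}$$

**Proof.** With $\bar x=\bar x_\lambda$,

$$j'_\lambda(d)=-2(1-d)\|\bar x\|^2-2\langle\Phi(d\bar x)-\Phi(\lambda\bar x),\bar x\rangle .$$

For $d\ge\lambda$ the last inner product is nonnegative, because $\Phi$ is monotone. For $d<\lambda$ it is at least $-\kappa(\lambda-d)\|\bar x\|^2\ge-\kappa(1-d)\|\bar x\|^2$. This proves (5), and hence the claim for $j_\lambda$.

Now let $\lambda<\lambda'$ and $\bar x'=\bar x_{\lambda'}$. Put

$$\zeta=\lambda'\bar x'-\lambda\bar x=(\lambda'-\lambda)\bar x'+\lambda(\bar x'-\bar x).$$

Since $\|\bar x'-\bar x\|\le\kappa\|\zeta\|$, we have $\zeta\ne0$ and $(\lambda'-\lambda)\langle\bar x',\zeta\rangle\ge(1-\kappa)\|\zeta\|^2$. By (2) and (4),

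$$c(\lambda)-c(\lambda')\ge2(1-\lambda')\langle\bar x',\zeta\rangle+(1-\kappa)\|\zeta\|^2>0.\qquad∎$$

## 3. LOCATION EQUILIBRIA AND MAXIMAL DEGREE NODES

For a given population $\mu$ we often drop the subscript, and write

$$\lambda=E(\mu),\quad s=1-\lambda,\quad\bar x=\bar x_\lambda,\quad\xi=\delta-\lambda,\quad D^2=\int\xi^2d\mu .$$

Let $(Gy)^\alpha=\int g(\alpha,\beta)y^\beta\mu(d\beta)$. The inner product and norm of $L^2(\mu;H)$ carry the subscript $\mu$.

**Theorem 1.** Assume (A1). For every graphon and every population,

$$\operatorname{Cov}_\mu(\delta_\mu,J_\mu)\le-(1-\lambda)\,\|\bar x_\lambda\|^2\operatorname{Var}_\mu(\delta_\mu).\tag{6}$$

The Nash value is $\mu$-a.e. constant if and only if $\mu$ is regular. In that case, at every node, occupied or not,

$$z^\alpha=\delta_\mu(\alpha)\,\bar x_\lambda,\qquad J_\mu(\alpha)=j_\lambda(\delta_\mu(\alpha)).\tag{7}$$

**Proof.** We compare the game with the one on the constant graphon of the same edge density. Put

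$$\zeta^\alpha=z^\alpha-\lambda\bar x,\qquad y^\alpha=\Phi(z^\alpha)-\bar x=\Phi(z^\alpha)-\Phi(\lambda\bar x).$$

The consistency conditions become

$$\zeta^\alpha=\xi(\alpha)\bar x+(Gy)^\alpha.\tag{8}$$

By (2) and (4),

$$J(\alpha)=c(\lambda)-2s\langle\bar x,\zeta^\alpha\rangle+R_\alpha,\qquad0\le R_\alpha\le\|\zeta^\alpha\|^2-\|y^\alpha\|^2 .$$

The function $\xi$ has mean zero, and $\xi\le s$ because $\delta\le1$. So the remainder can be bounded with the same factor $s$ that multiplies the linear term, and (8) completes the square:

$$\begin{aligned}\operatorname{Cov}_\mu(\delta,J)&=-2s\langle\xi\bar x,\zeta\rangle_\mu+\int\xi(\alpha)R_\alpha\,\mu(d\alpha)\\&\le s\big(\|\zeta\|_\mu^2-2\langle\xi\bar x,\zeta\rangle_\mu-\|y\|_\mu^2\big)\\&=s\big(\|Gy\|_\mu^2-\|y\|_\mu^2-\|\bar x\|^2D^2\big).\end{aligned}$$

Finally, $\|(Gy)^\alpha\|\le\int\|y^\beta\|\,\mu(d\beta)\le\|y\|_\mu$ for every $\alpha$. This proves (6).

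If $J$ is a.e. constant, (6) gives $sD^2=0$. Since $s=0$ forces $\delta=1$ a.e., the population is regular in either case. Conversely, if $\delta=\lambda$ a.e., then $z^\alpha=\delta(\alpha)\bar x$ solves (1). Uniqueness gives (7), and so $J=c(\lambda)$ a.e. ∎

In the driftless model, $\bar x_\lambda(t)=me^{(\rho/2-\theta(\lambda))t}$, where $\theta(\lambda)=\sqrt{\rho^2/4+(1-\lambda)b^2/r}$ is the function used in FGC. The coefficient in (6) is then $m^2(1-\lambda)/(2\theta(\lambda))$.

**Theorem 2.** Assume (A1). On every graphon, $\mu$ is a location equilibrium if and only if

$$\delta_\mu(\alpha)\le E(\mu)\quad\text{for all }\alpha\in\mathcal V,\tag{9}$$

that is, if and only if almost every agent is at a node of maximal degree. At a location equilibrium almost every agent pays $c(E(\mu))$, and for all $\alpha,\beta\in\mathcal V$,

$$J_\mu(\alpha)<J_\mu(\beta)\iff\delta_\mu(\alpha)>\delta_\mu(\beta).$$

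In particular, the strict local minima of the cost are then exactly the strict local maxima of the degree. If $g$ is continuous, location equilibria exist.

**Proof.** The equilibrium condition makes $J$ a.e. constant, and (9) makes $\delta$ a.e. constant. Under either condition, Theorem 1 gives $J=j_\lambda\circ\delta$ everywhere and $\bar J=j_\lambda(\lambda)$. As $j_\lambda$ is strictly decreasing, the two conditions are equivalent, and the statements on costs follow.

If $g$ is continuous, $E$ is weakly continuous and has a maximizer $\mu$. Let $\mathsf e_\alpha$ be the point mass at $\alpha$. The derivative of $E((1-t)\mu+t\mathsf e_\alpha)$ at $t=0$ is $2(\delta_\mu(\alpha)-E(\mu))$, so (9) holds. ∎

**Remark 1.** Symmetry of $g$ was used only for existence. Theorem 1 and the characterization (9) also hold for directed networks.

**Remark 2.** The equivalence of minimal cost and maximal degree fails for a fixed population. Take the driftless model on $\mathcal V=\{1,2,3\}$, with $g(1,1)=g(2,3)=g(3,2)=\frac12$, all other entries zero, and $\mu=(\frac12,\frac12,0)$. The degrees are $(\frac14,0,\frac14)$ and the mean fields are $(\frac14\bar x_{1/4},0,\frac14\bar x_0)$. Thus $J(2)=c(0)>c(\frac14)=J(1)$. Since $\bar x_{1/4}-\bar x_0=\frac14K\bar x_{1/4}$, relations (2)–(4) give

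$$J(3)-J(1)\ge\tfrac3{32}\langle\bar x_{1/4},K\bar x_{1/4}\rangle>0 .$$

Increase $g(2,3)=g(3,2)$ slightly, and then move a sufficiently small mass to node 3. Node 3 becomes the unique node of maximal degree, while node 1 remains the unique cheapest node.

FGC state their result for fixed populations under the condition $\theta(\lambda_k)+\theta(\lambda_l)=\rho/2$ on the eigenvalues of $g$ (their Assumption (A5)). As printed, this cannot hold for a nonzero graphon, since $\theta\ge\rho/2$ on its spectrum.

**Assumption (A2).** The graphon $g$ is continuous.

In the LQG case, the best location equilibria are also the best assignments available to a planner who chooses the agents' nodes but not their controls.

**Proposition 5.** In the LQG case, under (A2), let $\Lambda=\max_\mu E(\mu)$. Then $\bar J(\mu)\ge c(\Lambda)$ for every $\mu$, with equality if and only if $E(\mu)=\Lambda$.

**Proof.** As in Wilf (1986), the definition of $\Lambda$ gives, for scalar $\psi\in L^2(\mu)$,

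$$\int\psi\,G\psi\,d\mu\le\int|\psi|\,G|\psi|\,d\mu\le\Lambda\Big(\int|\psi|\,d\mu\Big)^2\le\Lambda\int\psi^2d\mu .$$

Thus $G\le\Lambda$. On $L^2(\mu;H)$ the self-adjoint operators $G$ and $K$ commute. From $z=G(I-KG)^{-1}\Phi(0)$ and $\Phi(0)=(I-\Lambda K)\bar x_\Lambda$ we get

$$\Lambda\bar x_\Lambda-z=(\Lambda-G)(I-KG)^{-1}\bar x_\Lambda .$$

The operator on the right is a product of commuting nonnegative operators, so it is nonnegative. By (2) and (4),

$$\bar J(\mu)-c(\Lambda)\ge2(1-\Lambda)\langle\bar x_\Lambda,\Lambda\bar x_\Lambda-z\rangle_\mu+(1-\kappa)\|z-\Lambda\bar x_\Lambda\|_\mu^2\ge0 .$$

Equality forces $z=\Lambda\bar x_\Lambda$ a.e., and then (1) gives $\delta=\Lambda$ a.e. Conversely, a maximizer of $E$ satisfies (9), and Theorem 2 applies. ∎

## 4. MIGRATION TOWARDS MINIMAL COST NODES

### 4.1 Imitation and Exploration

Suppose now that agents revise their nodes between plays of the game, on a separate time scale $\tau$. An agent at $\beta$ considers the node of a randomly chosen agent at rate $1$. At rate $\varepsilon\ge0$ it also considers a node drawn from a probability kernel $q(\beta,\cdot)$, assumed weakly continuous in $\beta$. Moves occur in proportion to the cost saved. Thus, for bounded Borel $F$,

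$$\frac d{d\tau}\int F\,d\mu=\iint\big(F(\alpha)-F(\beta)\big)\big(J_\mu(\beta)-J_\mu(\alpha)\big)_+\big[\mu(d\alpha)+\varepsilon q(\beta,d\alpha)\big]\mu(d\beta).\tag{10}$$

This combines two standard revision protocols (Sandholm, 2010). For $\varepsilon=0$ it is the replicator equation $\dot\mu=(\bar J(\mu)-J_\mu)\mu$.

Write (10) as $\dot\mu=\mathcal M(\mu)$. By Proposition 3, for large $L$ the map $T(\mu)=\mu+\mathcal M(\mu)/L$ sends populations to populations and is Lipschitz in total variation. Picard iteration applied to

$$\mu_\tau=e^{-L\tau}\mu_0+L\int_0^\tau e^{-L(\tau-\tau')}T(\mu_{\tau'})\,d\tau'$$

gives a unique global solution. It is continuously differentiable and Lipschitz in total variation.

By Remark 2, a move can lower an agent's cost and its degree together. We first show that the total effect of such moves is of second order in $D$. Set

$$P=\frac\kappa{1-\kappa},\quad C_1=2P(P+2),\quad C_2=\frac{2C_1}{1-\kappa},\quad C_3=C_1+2C_1C_2(1+2C_2),$$

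and define

$$I_\pm(\mu)=\iint\big(J(\beta)-J(\alpha)\big)_+\big(\delta(\alpha)-\delta(\beta)\big)_\pm\,q(\beta,d\alpha)\,\mu(d\beta),$$

where $a_\pm=\max(\pm a,0)$.

**Proposition 6.** Assume (A1), and put $h=1-\delta$ and $D_1=\int|\xi|\,d\mu$. Then, for every $\alpha$,

$$|J(\alpha)-j_\lambda(\delta(\alpha))|\le C_1\|\bar x\|^2D_1\max(h(\alpha),s),\tag{11}$$

and

$$I_-(\mu)\le C_3\,s\|\bar x\|^2D^2.\tag{12}$$

**Proof.** We have $h\ge0$, $\int h\,d\mu=s$ and $\xi=s-h$. Hence $D_1\le\min(D,2s)$.

*Step 1.* Let $Y=\int\|y^\alpha\|\,\mu(d\alpha)$, with $y$ as in (8). Then $Y\le\kappa(D_1\|\bar x\|+Y)$, so

$$\|z^\alpha-\delta(\alpha)\bar x\|=\|(Gy)^\alpha\|\le Y\le PD_1\|\bar x\| .$$

Also,

$$\|\nabla V(\delta(\alpha)\bar x)\|\le2\big(h(\alpha)+\kappa|\xi(\alpha)|\big)\|\bar x\|\le4\max(h(\alpha),s)\|\bar x\| .$$

By (2), the left side of (11) is at most $4\max(h(\alpha),s)\|\bar x\|Y+Y^2$. Using $D_1\le2s$ in the last term proves (11).

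*Step 2.* Consider a pair contributing to $I_-$, so that $\Gamma:=J(\beta)-J(\alpha)>0$ and $\Delta:=h(\alpha)-h(\beta)>0$. Integrating (5) gives

$$j_\lambda(\delta(\alpha))-j_\lambda(\delta(\beta))\ge(1-\kappa)\|\bar x\|^2\big(h(\alpha)^2-h(\beta)^2\big)\ge(1-\kappa)\|\bar x\|^2h(\alpha)\Delta .$$

With (11), this yields

$$0<\Gamma\le\|\bar x\|^2\big[2C_1D_1\max(h(\alpha),s)-(1-\kappa)h(\alpha)\Delta\big].$$

If $h(\alpha)\le s$, then $\Delta\le\xi(\beta)$, so

$$\Gamma\Delta\le2C_1\|\bar x\|^2sD_1\,\xi(\beta)_+ .$$

If $h(\alpha)>s$, then $\Delta\le C_2D_1\le2C_2s$, so

$$\Gamma\Delta\le2C_1C_2\|\bar x\|^2D_1^2\big(h(\beta)+2C_2s\big).$$

Neither bound depends on $\alpha$. Add them and integrate in $\beta$, using $\int\xi_+d\mu=D_1/2$. This proves (12). ∎

**Theorem 3.** Assume (A1)–(A2), and let $0\le\varepsilon\le\varepsilon_0:=1/(2C_3)$, a threshold depending only on $\kappa$. Every solution of (10) has the following properties.

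(i) The edge density is nondecreasing, with
$$\frac{d}{d\tau}E(\mu_\tau)\ge s\|\bar x\|^2D^2+2\varepsilon I_+(\mu_\tau).\tag{13}$$

(ii) Let $\lambda^*=\lim_{\tau\to\infty} E(\mu_\tau)$. Then
$$\operatorname{Var}_{\mu_\tau}(\delta_{\mu_\tau})\to0,\qquad\sup_\alpha\big|J_{\mu_\tau}(\alpha)-j_{\lambda^*}(\delta_{\mu_\tau}(\alpha))\big|\to0,\qquad\bar J(\mu_\tau)\to c(\lambda^*).$$

(iii) If $\varepsilon>0$ and every $q(\beta,\cdot)$ has full support, then every weak limit point of $\mu_\tau$ is a location equilibrium, and $\bar J(\mu_\tau)-\min_\alpha J_{\mu_\tau}(\alpha)\to0$.

**Proof.** (i) Symmetry of $g$ gives $\dot E=2\int\delta\,d\dot\mu$. Symmetrizing the imitation term of (10) in $(\alpha,\beta)$, we obtain

$$\dot E=-2\operatorname{Cov}_\mu(\delta,J)+2\varepsilon(I_+-I_-).$$

Now apply (6) and (12).

(ii) The right side of (13) is nonnegative and integrable in $\tau$, since $E\le1$. It is Lipschitz in $\tau$ by Proposition 3, so it tends to zero. As $D^2\le\int h^2d\mu\le s$ and $\|\bar x\|$ is bounded below, $D\to0$. The other two limits follow from (11) and the uniform continuity of $(\lambda,d)\mapsto j_\lambda(d)$.

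(iii) Let $\tau_k\to\infty$ and $\mu_{\tau_k}\to\mu^*$ weakly. By (A2), the degree functions converge uniformly, so $\mu^*$ is regular with edge density $\lambda^*$. By (ii) and (7), $J_{\mu_{\tau_k}}\to J_{\mu^*}$ uniformly. Weak continuity of $q$ then gives $I_+(\mu^*)=\lim_k I_+(\mu_{\tau_k})=0$.

Since $J_{\mu^*}=j_{\lambda^*}\circ\delta_{\mu^*}$, the continuous integrand of $I_+(\mu^*)$ is positive whenever $J_{\mu^*}(\alpha)<J_{\mu^*}(\beta)$. As $q(\beta,\cdot)$ has full support, $\mu^*$-almost every $\beta$ minimizes $J_{\mu^*}$. The last assertion follows from weak compactness of the set of populations. ∎

**Remark 3.** Monotonicity of $E$ requires some bound on $\varepsilon$. In the perturbed example of Remark 2, let $q$ send node 3 to node 1 and fix the other nodes. Then $I_+=0<I_-$, so $\dot E<0$ for large $\varepsilon$.

### 4.2 Finite Networks and Cliques

**Assumption (A3).** The set $\mathcal V$ is finite, and $g(\alpha,\alpha)<1$ for every $\alpha$.

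This implies $\max E<1$, so $s$ is bounded away from zero. We use two classical results.

- *The gradient inequality* (Łojasiewicz, 1963). Let $F$ be real analytic on a sphere and let $\lambda^*\in\mathbb R$. There are $k>0$ and $\gamma\in(0,1)$ such that $|\nabla F|\ge k|F-\lambda^*|^\gamma$ wherever $|F-\lambda^*|$ is small enough.
- *The center-stable manifold theorem* (Shub, 1987, Theorem III.7). Suppose a $C^1$ local diffeomorphism has an eigenvalue of modulus greater than one at a fixed point. Then that point has a neighborhood $O$ such that the points whose forward orbits stay in $O$ lie in a submanifold of positive codimension.

**Theorem 4.** Assume (A1) and (A3), and let $0\le\varepsilon\le\varepsilon_0$.

(i) Every solution of (10) converges to a regular population $\mu^*$. The limit is a location equilibrium under the hypothesis of Theorem 3(iii), and also when $\varepsilon=0$ and $\mu_0$ has full support.

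(ii) For $\varepsilon=0$, the asymptotically stable populations are exactly the strict local maximizers of $E$.

(iii) Let $\varepsilon=0$ and let $\Phi$ be continuously Fréchet differentiable, as in the LQG case. For Lebesgue-almost every $\mu_0$, the limit satisfies
$$\sum_{\alpha,\beta}g(\alpha,\beta)\eta_\alpha\eta_\beta\le0\quad\text{whenever }\operatorname{supp}\eta\subseteq\operatorname{supp}\mu^*\text{ and }\sum_\alpha\eta_\alpha=0.\tag{14}$$

**Proof.** (i) Below, $C,C',C''$ are constants independent of $\mu$. Put $\Gamma=(J(\beta)-J(\alpha))_+$ and $\Delta=(\delta(\alpha)-\delta(\beta))_+$. The functions $j_\lambda$ are decreasing and uniformly Lipschitz, so (11) gives $\Gamma\le C(\Delta+D)$. Multiplying by $\Gamma$ and using Young's inequality gives $\Gamma^2\le2C\Gamma\Delta+C^2D^2$.

Apply the first bound to the imitation term of (10). Apply the second, with the Cauchy–Schwarz inequality, to the exploration term. Together with (13), this gives

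$$D^2+\|\dot\mu\|_{TV}^2\le C'(D^2+\varepsilon I_+)\le C''\dot E.\tag{15}$$

Under the substitution $\mu_\alpha=v_\alpha^2$, the function $E$ becomes a polynomial on the unit sphere. Its tangential gradient has components $4v_\alpha(\delta(\alpha)-E)$ and norm $4D$. Thus $4D\ge k(\lambda^*-E)^\gamma$ for large $\tau$.

If $E$ reaches $\lambda^*$, the trajectory stops, by (15). Otherwise, for large $\tau$,

$$\|\dot\mu\|_{TV}\le\frac{C''\dot E}{D}\le\frac{4C''}{k}(\lambda^*-E)^{-\gamma}\dot E .$$

The right side is integrable, so the trajectory has finite length and converges. Theorem 3 gives regularity of the limit and the assertion for $\varepsilon>0$. Suppose $\varepsilon=0$ and $\mu_0$ has full support. If $J_{\mu^*}(\alpha)<\bar J(\mu^*)$, the positive mass at $\alpha$ would eventually grow exponentially, which is impossible.

(ii) By Theorem 1, the rest points are the regular populations. Two of them with the same support have equal edge density, since $E(\mu)=\int\delta_\mu\,d\mu'=\int\delta_{\mu'}\,d\mu=E(\mu')$. So $E$ takes finitely many values on rest points.

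A strict local maximizer satisfies (9), and is therefore an isolated rest point. It is Lyapunov stable by (13) and attracting by (i). Conversely, let $\mu^*$ be asymptotically stable. Every nearby $\mu\ne\mu^*$ flows to $\mu^*$ and is not a rest point, so (13) gives $E(\mu)<E(\mu^*)$.

(iii) Equation (1) remains a contraction for signed weights with $\kappa\sum_\alpha|\mu_\alpha|<1$. By the implicit function theorem, the replicator field extends to a $C^1$ field near the simplex, within its affine hull.

Let $\mu^*$ be a rest point violating (14). The operator $G$ on $L^2(\mu^*)$ is self-adjoint and preserves constants. Hence there is a nonzero $\psi$ of mean zero with $G\psi=\nu\psi$ and $0<\nu\le1$. Let $K$ be the derivative of $\Phi$ at $\lambda\bar x$. By Proposition 1 it is self-adjoint, with $0\le K\le\kappa$.

Differentiate (1) along $(1+t\psi)\mu^*$ at $t=0$, denoting these derivatives by primes. On the support of $\mu^*$ we get $z'=\nu\psi\bar x+GKz'$, whose unique solution is $z'=\nu\psi(I-\nu K)^{-1}\bar x$. By (4),

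$$J'=-\omega\psi,\qquad\omega=2s\nu\langle\bar x,(I-\nu K)^{-1}\bar x\rangle>0 .$$

Also $\bar J'=0$, because $\psi$ has mean zero and $J$ is constant on the support. Therefore $\psi\mu^*$ is an eigenvector of the linearized replicator field with eigenvalue $\omega$. The time-one map has the eigenvalue $e^\omega>1$.

We finish with the usual covering argument, as in Lee et al. (2019). Cover the rest points violating (14) by countably many of the neighborhoods $O$. A trajectory converging to such a point eventually stays in one of them. Its initial condition then lies in a countable union of preimages of null sets under local diffeomorphisms, which is a null set. ∎

**Corollary 1.** Assume (A1), with $\Phi$ continuously differentiable, and let $\varepsilon=0$. Let $g$ be the adjacency matrix of a finite simple graph, with each diagonal entry replaced by the same $a\in(0,1)$.

The asymptotically stable populations are the uniform distributions on maximal cliques, and almost every trajectory converges to one of them. On a clique of size $k$, each agent pays $c(1-(1-a)/k)$. In the LQG case, the minimizers of $\bar J$ are the uniform distributions on maximum cliques.

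**Proof.** The description of the local maximizers follows Bomze (1997). Let $\mu$ satisfy (9) and (14), as every local maximizer does. For distinct nonadjacent nodes of its support, $\eta=\mathsf e_\alpha-\mathsf e_\beta$ would give the value $2a>0$ in (14). So the support is a clique.

On this clique $\delta(\alpha)=1-(1-a)\mu_\alpha$. Hence $\mu$ is uniform and $E=1-(1-a)/k$. A node adjacent to the whole clique would have degree $1$, so (9) makes the clique maximal.

Conversely, at the uniform distribution on a maximal clique, outside nodes have degree at most $1-1/k<E$. On the corresponding face, $E=1-(1-a)\sum_\alpha\mu_\alpha^2$ is strictly concave. This distribution is therefore a strict local maximizer. The conclusions follow from Theorems 2 and 4 and Proposition 5. ∎

### 4.3 Gradient Migration

The notion of a stationary cost node suggests another rule: each agent moves down the gradient of its Nash value. For a population $\mu=\sum_ip_i\mathsf e_{a_i}$ of finitely many clusters, this reads

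$$\dot a_i=-\partial_\alpha J_\mu(a_i).\tag{16}$$

**Proposition 7.** For every choice of parameters in the driftless model, there are a real analytic, finite rank graphon on $\mathbb R/\mathbb Z$ and three clusters of positive mass for which $a_i(\tau)=a_i(0)+\tau$ solves (16). Among three-cluster populations with these masses, this orbit is exponentially stable up to rotation.

**Proof.** We take $g(\alpha,\beta)=\varphi(\alpha-\beta)$ with $\varphi$ even. Put $X_i=\Phi(z^{a_i})$. By (1) and Proposition 1, equation (16) is

$$\dot a_i=2\sum_{j\ne i}p_jW_{ij}\,\varphi'(a_i-a_j),\qquad W_{ij}=\langle X_i-z^{a_i},X_j\rangle.\tag{17}$$

The numbers $W_{ij}$ are smooth functions of the masses and of the values $\varphi(a_k-a_l)$ alone. Take $(a_1,a_2,a_3)=(0,\frac17,\frac37)$. The linear map from the slopes $\varphi'(a_1-a_2)$, $\varphi'(a_2-a_3)$, $\varphi'(a_3-a_1)$ to the velocities has determinant $8p_1p_2p_3\Xi$, where

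$$\Xi=W_{12}W_{23}W_{31}-W_{13}W_{32}W_{21}.$$

*Step 1: the values of $\varphi$.* Prescribe $\varphi(0)=\varphi(\frac27)=\frac12$, $\varphi(\frac17)=\frac12+t$ and $\varphi(\frac37)=\frac12-t$. First take $p=(1,0,0)$, and write $\bar x=\bar x_{1/2}$ and $(t_1,t_2,t_3)=(0,t,-t)$. Then $z^{a_i}=(\frac12+t_i)\bar x$ and $X_i=\bar x+t_iK\bar x$. Hence

$$W_{ij}=c_0-c_1t_i+c_2t_j-c_3t_it_j,$$

where

$$c_0=\tfrac12\|\bar x\|^2,\quad c_1=\langle(I-K)\bar x,\bar x\rangle,\quad c_2=\tfrac12\langle\bar x,K\bar x\rangle,\quad c_3=\langle(I-K)\bar x,K\bar x\rangle .$$

Expanding the products gives

$$\Xi=2t^3(c_1+c_2)(c_0c_3-c_1c_2)=t^3(c_1+c_2)\big(\langle\bar x,K\bar x\rangle^2-\|\bar x\|^2\|K\bar x\|^2\big).$$

The continuous path $\bar x$ starts at $m\ne0$. By (3), $K\bar x$ is nonzero, continuous, and starts at zero. These paths are not parallel, and $c_1+c_2>0$, so $\Xi\ne0$ for $t\ne0$.

Fix $t\in(0,\frac12)$ so small that all $W_{ij}$ are positive. By continuity, we can then choose positive masses for which $\Xi\ne0$ and all $W_{ij}>0$.

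*Step 2: the derivatives of $\varphi$.* Choose the three slopes so that all velocities in (17) equal $1$. Rotation invariance gives the required solution.

Prescribe also $\varphi''=-L$ at $\frac17,\frac27,\frac37$. The Jacobian of (17) is then $LQ+Q_0$, where

$$(Qv)_i=2\sum_{j\ne i}p_jW_{ij}(v_j-v_i)$$

and $Q_0$ does not depend on $L$. Both matrices annihilate constants. Since $Q$ generates an irreducible Markov chain, it is Hurwitz modulo constants. The same holds for $LQ+Q_0$ when $L$ is large, which gives stability.

*Step 3: realization.* The points $0,\pm\frac17,\pm\frac27,\pm\frac37$ are distinct. So some smooth even function with values in $(0,1)$ has the prescribed values and derivatives. Even trigonometric polynomials approximate it in $C^2$.

The linear map from these polynomials to the finitely many prescribed data has dense range, hence is onto. A small correction therefore matches the data exactly and keeps the values in $(0,1)$. The resulting graphon is analytic and of finite rank. ∎

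On this orbit no agent ever reaches a stationary cost node. A differentiable potential with first variation $J_\mu$ would decrease strictly along it, so no such potential exists. Theorem 3 nevertheless applies to the same game.

## 5. CONCLUSION

For GMFGs with quadratic tracking, a common initial law and a mean best response satisfying (A1), the equilibrium locations are determined by the network alone: they are the populations carried by nodes of maximal degree. On continuous graphons, imitation with a small positive rate of exploration over all nodes approaches these equilibria, whereas gradient migration can cycle.

We have not settled convergence for large exploration rates. We have also not treated agents who observe their own state before choosing a node. Such agents may sort themselves by state, and the comparison with a single constant graphon used in Theorem 1 no longer applies directly.
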